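# The Exact Law of Error Propagation in Deflationary FastICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed number of sources, the asymptotic variances of deflationary FastICA show no compounding of errors from stage to stage. We determine the compounding exactly when the number of sources is a small fixed fraction of the sample size. The accuracy of successive stages obeys an explicit recursion, which becomes a nonlinear Volterra equation for identically distributed sources. It yields the limit law of the separated signals and the variances of the gain matrix.

**Keywords:** Independent component analysis, deflationary FastICA, error propagation, data whitening, high-dimensional asymptotics.

## 1 Introduction

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm. Unless stated otherwise, constants $C$ depend only on the number $c_0$ introduced below. Positive constants $c$ may also depend on the other fixed parameters.

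Deflation [3,4] is commonly blamed for accumulating errors when there are many sources [2]. The classical theory, summarized by Wei [1], keeps the number of sources fixed and cannot measure this effect. We measure it when the number of sources and the sample size grow together.

### 1.1 ICA Data Model

We observe $r(t)=Hs(t)$ for $t=1,\dots,N$. The matrix $H\in\mathbb R^{d\times d}$ is invertible, and the $s(t)$ are independent copies of a vector $s$ with independent components of unit variance. Our preprocessing removes the mean, so we take $\mathbb Es=0$. For a nonlinearity $g$, put
$$\alpha_i=\mathbb E[g'(s_i)-s_ig(s_i)],\qquad \beta_i=\mathbb E\,g(s_i)^2,\qquad \gamma_i=\mathbb E[s_ig(s_i)].$$
We assume the following, for some $c_0\ge1$.

- **(A1)** $s_i=\varphi_i(Z_i)$, where $Z_i$ is standard normal and $\varphi_i$ is odd and $C^2$, with $|\varphi_i'|,|\varphi_i''|\le c_0$.
- **(A2)** $g$ is odd and $C^3$, with $|g'|,|g''|,|g'''|\le c_0$.
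- **(A3)** $|\alpha_i|\ge1/c_0$ for all $i$.

The sources may have different laws, and these may change with $N$. They are numbered in the order of extraction. We write $\kappa=d/N$.

### 1.2 Data Preprocessing

We treat the two scenarios of [1] that use empirical whitening. In both,
$$x(t)=\widehat C^{-1/2}(r(t)-\hat\mu),\qquad \widehat C=\frac1N\sum_t(r(t)-\hat\mu)(r(t)-\hat\mu)^{\mathsf T}.$$

- **(S3)** Theoretical centering: $\hat\mu=\mathbb Er$.
- **(S4)** Empirical centering: $\hat\mu$ is the sample mean.

### 1.3 The Deflationary FastICA Algorithm

For $p=1,\dots,d$, stage $p$ starts from a unit vector $w$ and repeats three steps:

1. $w\leftarrow N^{-1}\sum_t[g'(w^{\mathsf T}x(t))\,w-g(w^{\mathsf T}x(t))\,x(t)]$;
2. $w\leftarrow w-\sum_{q<p}(w_q^{\mathsf T}w)\,w_q$;
3. $w\leftarrow w/|w|$.

The limit, up to sign, is $w_p$. The $p$th output is $y_p(t)=w_p^{\mathsf T}x(t)$.

## 2 Asymptotic Performance

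The gain matrix is $G=(w_1,\dots,w_d)^{\mathsf T}\widehat C^{-1/2}H$. For fixed $d$, Corollary 2 of [1] says that $\sqrt N G_{ij}$ is asymptotically centered normal, with variance
$$v_i^0\quad(j>i),\qquad 1+v_j^0\quad(j<i),\qquad\text{where } v_i^0=\frac{\beta_i-\gamma_i^2}{\alpha_i^2}.\tag{1}$$
Neither expression depends on the other stages. All proofs for this section are in the appendices.

### 2.1 The Propagation Equations

A stage is described by two numbers: the dimension $\nu N$ that remains, and the fraction $\rho$ of the power of an unextracted source that has survived deflation.

Let $s=s_i$, and let $z$ be an independent standard normal variable. For unknowns $(\theta_1,\theta_2,v)$, put $f(y)=\theta_1y-\theta_2g(y)$ and $\ell=\sqrt{\rho+\nu v}$. Define a random variable $y$ by
$$\ell y-\nu f(y)=(\rho-\nu)s+\sqrt{\rho(1-\rho)+\nu(1-\nu)v}\;z,\tag{2}$$
and require
$$\mathbb E\frac{f'(y)}{\ell-\nu f'(y)}=0,\qquad \mathbb E[sf(y)]=1,\qquad \mathbb Ef(y)^2=1+v.\tag{3}$$

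**Lemma 1.** *Let $b_0=c_0^4+1$. There is $\eta_0>0$ such that, for $\nu,1-\rho\in[0,\eta_0]$, the system (2)–(3) has exactly one solution with $|\theta_1|,|\theta_2|\le b_0$ and $0\le v\le b_0$. Its last coordinate $v=V_i(\nu,\rho)$ is $C$-Lipschitz, and $V_i(0,1)=v_i^0$.*

*If $\kappa$ is small and $\nu_p=(d-p+1)/N$, the recursion*
$$\boxed{\;\rho_p=\nu_p+\frac{1-\kappa}{1+\dfrac1N\displaystyle\sum_{q<p}\frac{v_q}{\rho_p+\nu_pv_q}},\qquad v_p=V_p(\nu_p,\rho_p)\;}\tag{4}$$
*has exactly one solution with all $\rho_p\in[1-\eta_0,1]$.*

Let $\pi_p$ be the law of $(s,y)$ in (2) for source $p$ at $(\nu_p,\rho_p)$.

### 2.2 The Asymptotic Error of Deflationary FastICA

**Theorem 2.** *There are $\delta,\kappa_0>0$, depending only on $c_0$, with the following properties. Let $d,N\to\infty$ with $\kappa\in[\kappa_1,\kappa_0]$, for any fixed $\kappa_1>0$. Use either (S3) or (S4).*

*(i) With probability at least $1-e^{-cN}$, there are orthonormal vectors $w_1,\dots,w_d$ such that stage $p$ converges geometrically to $w_p$, up to sign, from every unit vector $w$ satisfying $N^{-1}\sum_t(w^{\mathsf T}x(t)-s_p(t))^2\le\delta^2$. We choose the signs so that $y_p$ is positively correlated with $s_p$.*

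*(ii) For every Lipschitz function $\psi:\mathbb R^2\to\mathbb R$, in probability,*
$$\frac1d\sum_p\Big|\frac1N\sum_t\psi(s_p(t),y_p(t))-\int\psi\,d\pi_p\Big|\to0 .$$
*The correlations $m_p=N^{-1}\sum_ts_p(t)y_p(t)$ satisfy, in probability,*
$$\frac1d\sum_p\Big|m_p-\frac{\rho_p}{\sqrt{\rho_p+\nu_pv_p}}\Big|\to0.\tag{5}$$

*(iii) For every sequence $p=p(N)$, in probability, $d^{-1}\sum_j\big|\sum_{i\ge p}G_{ij}^2-q_{pj}\big|\to0$, where*
$$q_{pj}=\frac{\rho_p-\nu_p}{(1-\kappa)^2}\times\begin{cases}1,&j\ge p,\\[4pt]\dfrac{\nu_p(1+v_j)}{\rho_p+\nu_pv_j},&j<p.\end{cases}\tag{6}$$

**Corollary 3.** *Suppose in addition that the sources have a common law, and write $V=V_i$. Then $\rho_p-\rho(p/N)$ and $v_p-v(p/N)$ tend to zero uniformly. Here $(\rho,v)$ is the unique continuous solution on $[0,\kappa]$, with $\rho\in[1-\eta_0,1]$, of*
$$\rho(\lambda)=\nu+(1-\kappa)\Big(1+\int_0^\lambda\frac{v(\lambda')\,d\lambda'}{\rho(\lambda)+\nu v(\lambda')}\Big)^{-1},\quad v(\lambda)=V(\nu,\rho(\lambda)),\quad\nu=\kappa-\lambda.\tag{7}$$
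*Define*
$$\mathcal V(\lambda,\lambda')=-\frac1{(1-\kappa)^2}\,\frac{\partial}{\partial\lambda}\begin{cases}\rho(\lambda)-\nu,&\lambda'>\lambda,\\[4pt]\dfrac{\nu(\rho(\lambda)-\nu)(1+v(\lambda'))}{\rho(\lambda)+\nu v(\lambda')},&\lambda'<\lambda.\end{cases}\tag{8}$$
*For all but $o(d^2)$ pairs $(i,j)$, the law of $\sqrt NG_{ij}$ is within $o(1)$ of $\mathcal N(0,\mathcal V(i/N,j/N))$ in bounded-Lipschitz distance.*

**Remark 4.** The fixed-dimensional theory is developed in [1,5,6,7]. For growing $d$, Auddy and Yuan [8] obtain normal approximations for a kurtosis-based deflation method, with $N$ at least of order $d^2$. Ricci, Bardone and Goldt [9] study the search for a single direction. Seddik et al. [10] analyse the deflation of large spiked Gaussian tensors, with a bounded number of stages, and Liao et al. [11] give upper bounds for inexact deflation in PCA. To our knowledge, no exact description of ICA deflation with proportionally many stages was available.

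Several ideas come from elsewhere. The system (2)–(3) is a relative of the equations of high-dimensional robust regression [12,13]. Chatterjee's second-order Poincaré inequality [14] was applied to M-estimators in [15]. The first condition in (3) is the divergence-free condition of orthogonal AMP [16]. Lemma 7 below is a Gaussian equivalence principle in the spirit of [17], for an implicitly defined matrix.

**Example 1.** Uniform sources with $g=\tanh$ satisfy (A1)–(A3). For (A3), put $a=\sqrt3$; strict concavity on $[0,a]$ gives $\gamma>g(a)/a=\mathbb Eg'(s)$. For this or any other common source law, the limiting correlation $m=\rho/\sqrt{\rho+\nu v}$ at the two ends of the deflation is
$$m(0)^2=\frac1{1+\kappa v(0)},\qquad m(\kappa)^2=1-\kappa-\int_0^\kappa v(\lambda)\,d\lambda .$$
Thus the final error is exactly $\kappa$ plus the integrated effective variances of all stages.

### 2.3 Discussion

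Lemma 1 gives $v_p=v_p^0+O(\kappa)$. Expanding (4) then gives
$$1-\frac{\rho_p^2}{\rho_p+\nu_pv_p}=\frac1N\sum_{q<p}(1+v_q^0)+\nu_pv_p^0+O(\kappa^2).$$
So the classical variances (1) are the first-order term of our formulas.

The next order shows the compounding. For $\lambda'<\lambda$, differentiation in (8) gives
$$\mathcal V(\lambda,\lambda')=\frac{1+v(\lambda')}{(1-\kappa)^2}\Big[1-2\big(1+v(\lambda')\big)(\kappa-\lambda)\big(1+O(\kappa)\big)\Big].$$
According to (1), an extracted source leaks equally into all later outputs. In fact it leaks most into the last ones, for every source law and nonlinearity covered here, and the relative growth rate is larger when the source was extracted less accurately.

## 3 Conclusion

We have obtained the exact asymptotic error of deflationary FastICA when the number of sources is proportional to the sample size. The whole history of the deflation acts on the current stage through the single number $\rho_p$ in (4).

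The constant $\kappa_0$ is small and we have not computed it. Skewed sources, heavy tails, the cubic nonlinearity and theoretical whitening are not covered. As in the classical theory, the result concerns the fixed point near the true sources, and it does not say how to find a starting point.

## Appendix A. Proof of Lemma 1

Take $(\theta_1,\theta_2,v)$ in the stated box. For small $\eta_0$ the left side of (2) is strictly increasing, so $y$ is well defined. Keeping $y$ and $\varpi=1/(\ell-\nu f'(y))$ fixed, solve
$$\mathbb E[(\theta_1'-\theta_2'g'(y))\varpi]=0,\qquad \mathbb E[s(\theta_1'y-\theta_2'g(y))]=1,$$
and put $v'=\mathbb E(\theta_1'y-\theta_2'g(y))^2-1$. Cauchy–Schwarz gives $v'\ge0$. The solutions of (3) are the fixed points of this map.

Every expectation involved is a Lipschitz function of $(\nu,\rho,\nu\theta_1,\nu\theta_2,\nu v)$. For the dependence on the variance of the Gaussian term, use (A2) and $\partial_{\sigma^2}\mathbb E\psi(h+\sigma z)=\frac12\mathbb E\psi''(h+\sigma z)$.

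At $(\nu,\rho)=(0,1)$ we have $y=s$, the linear system has determinant $\alpha_i$, and the image is $(\mathbb Eg'(s)/\alpha_i,\,1/\alpha_i,\,v_i^0)$. Hence, for small $\eta_0$, the map preserves the box and is a $C\nu$-contraction. This proves the first assertion. It also shows that a point of the box solving (3) up to $o(1)$ is within $o(1)$ of the solution.

The right side of the equation for $\rho_p$ takes values in $[1-C\kappa,1]$ and is $C\kappa$-Lipschitz in $\rho_p$. This gives existence and uniqueness. For arbitrary inputs $v_q,v_q'\in[0,b_0]$, it also gives
$$|\rho_{p+1}-\rho_p|\le\frac CN,\qquad|\rho_p-\rho_p'|\le\frac CN\sum_q|v_q-v_q'|.\tag{9}$$
∎

## Appendix B. The Fixed Point: Proof of Theorem 2(i)

Replacing $H$ by $I$ changes $x(t)$ by an orthogonal matrix, with which the algorithm commutes. So let $H=I$. We choose $\delta$ small and then $\kappa_0$ small. Constants $C$ depend on neither.

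From now on, vectors are rows. Let $S$ be the $d\times N$ matrix of sources, with rows $s_p$. Put
$$\langle u,u'\rangle=uu'^{\mathsf T}/N,\quad\|u\|_N^2=\langle u,u\rangle,\quad\Sigma=SS^{\mathsf T}/N,\quad X=\Sigma^{-1/2}S.$$
A *sign change* is a map $S\mapsto DSE$ with diagonal sign matrices $D,E$. It preserves the law of $S$.

Let $\Psi_p(y)=(y\,\mathbb Eg'(s_p)-g(y))/\alpha_p$, so that $\mathbb E\Psi_p'(s_p)=0$ and $\mathbb E[s_p\Psi_p(s_p)]=1$. The map $\Psi$ applies $\Psi_p$ entrywise to row $p$. Put
$$A(W,S)=\Psi(WX)X^{\mathsf T}/N .$$
Row $p$ of this matrix is a function $A_p(w_p)$ of row $p$ of $W$. We solve $W=\mathrm{GS}(A(W,S))$, where GS is Gram–Schmidt orthonormalization of the rows.

We need two facts about GS on the ball $\|A-I\|\le\delta$.

- It is $C$-Lipschitz in Frobenius norm. Indeed, $\mathrm{GS}(A)=L^{-1}A$ with $LL^{\mathsf T}=B=AA^{\mathsf T}$. The derivative of the Cholesky factor is $\dot L=L\,\mathrm{low}(L^{-1}\dot BL^{-\mathsf T})$, where $\mathrm{low}$ keeps the lower triangle and halves the diagonal.
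- Its $p$th row is within $2\delta$ of $e_p$. This row is orthogonal to the first $p-1$ rows of $A$, so its coordinates below $p$ have norm at most $\delta$. It lies in the span of the first $p$ rows, so its coordinates above $p$ have norm at most $\delta/(1-\delta)$. Its $p$th coordinate is positive.

**Step 1: uniform estimates.** Put $c_p=\mathbb E[s_p^2\Psi_p'(s_p)]$. Let $\mathcal G_0$ be the set where, for all $p$, the quantities
$$\|\Sigma-I\|,\quad|\Psi_p(s_p)S^{\mathsf T}/N-e_p|,\quad|\langle\Psi_p'(s_p),1\rangle|,\quad\|S\,\mathrm{diag}(\Psi_p'(s_p))S^{\mathsf T}/N-c_pe_p^{\mathsf T}e_p\|$$
are at most $\delta^2$, and where every submatrix of at most $\delta N$ columns has squared operator norm at most $C\sqrt\delta N$.

The entries of $S$ are uniformly sub-Gaussian. Bernstein's inequality and a net of the sphere [18] control the four quantities. The sub-Gaussian norm bound and a union over $e^{N\delta\log(e/\delta)}$ column sets control the submatrices. Thus $\mathbb P(\mathcal G_0)\ge1-e^{-cN}$.

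Let $\mathcal G_0^+$ be the open Frobenius neighbourhood of $\mathcal G_0$ of radius $\delta^3\sqrt N$. For $S\in\mathcal G_0^+$ and $|w-e_p|\le3\delta$, we claim
$$\begin{gathered}\|X\,\mathrm{diag}(\Psi_p'(wX))X^{\mathsf T}/N-c_pe_p^{\mathsf T}e_p\|\le C\sqrt\delta,\qquad|\langle\Psi_p'(wX),1\rangle|\le C\delta,\\|A_p(e_p)-e_p|\le C\delta^2,\qquad\max_t|x(t)|^2\le C\sqrt\delta N.\end{gathered}\tag{10}$$
To see this, choose $S^0\in\mathcal G_0$ with $\|X-S^0\|\le C\delta^2\sqrt N$. Then $\|wX-s_p^0\|_N\le5\delta$, so the two vectors differ by more than $5\sqrt\delta$ in at most $\delta N$ coordinates. Use the submatrix bound on those coordinates and the bound on $\Psi_p''$ on the others. This proves the first inequality, and the other three are immediate.

Let $\mathcal C_p$ be the set of unit vectors within $3\delta$ of $e_p$. For $w,w'\in\mathcal C_p$ we have $|(w-w')e_p^{\mathsf T}|\le3\delta|w-w'|$. So (10) gives
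$$|A_p(w)-A_p(w')|\le C\sqrt\delta\,|w-w'|,\qquad|A_p(w)-e_p|\le C\delta^{3/2}.\tag{11}$$
Consequently, for $S,S'\in\mathcal G_0^+$ and orthogonal $W,W'$ with rows in these caps,
$$|A(W,S)-A(W',S')|\le C\sqrt\delta\,|W-W'|+C\Big(1+\frac{\|\Psi(W'X')\|}{\sqrt N}\Big)\frac{|S-S'|}{\sqrt N}.\tag{12}$$

Let $C_1$ be a Lipschitz constant of all $\Psi_p$. Let $\mathcal O$ be the set of $S\in\mathcal G_0^+$ admitting a solution $W$ with
$$\|A(W,S)-I\|<\delta,\qquad\|\Psi(WX)\|<8C_1\sqrt N .$$
By (12), this solution is unique and $(C/\sqrt N)$-Lipschitz on $\mathcal O$. By the implicit function theorem, $\mathcal O$ is open and $W$ is $C^2$.

**Step 2: operator norms.**

**Lemma 5.** *There is a set $\mathcal G$ of probability at least $1-e^{-cN}$, invariant under sign changes and column permutations, whose open $\delta^3\sqrt N$-neighbourhood lies in $\mathcal O$.*

*Proof.* Let $W_0=I$ and $W_{k+1}=\mathrm{GS}(A(W_k,S))$. Let $\mathcal G_{k+1}$ be the part of $\mathcal G_k$ on which
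$$\|\Psi(W_kX)\|\le4C_1\sqrt N,\qquad\|A(W_k,S)-I\|\le\delta/2.$$
These sets have the required invariance. By (12) and induction, $W_k$ is $(C/\sqrt N)$-Lipschitz on $\mathcal G_k$, uniformly in $k$. Hence $\Psi(W_kX)$ is $C$-Lipschitz there.

Suppose $\mathbb P(\mathcal G_k)\ge3/4$. A real Lipschitz function on $\mathcal G_k$ extends to the whole space. By (A1), it therefore has Gaussian concentration about its conditional mean.

Changing the sign of source $p$ changes the sign of row $p$ of $\Psi(W_kX)$ and leaves the other rows unchanged. Distinct rows are thus conditionally uncorrelated. For a unit vector $u\in\mathbb R^d$, this gives $\mathbb E[|u\Psi(W_kX)|^2\mid\mathcal G_k]\le C_1^2N$. Concentration and a $\frac12$-net of size $5^d$ give the first required bound, except with probability $e^{-cN}$.

On the remaining set, which is still invariant, $A(W_k,S)$ is $(C/\sqrt N)$-Lipschitz. The conditional mean of $A-I$ is diagonal by sign symmetry, and its norm is at most $C\delta^{3/2}$ by (11). Concentration of bilinear forms and two $\frac14$-nets give the second bound, except with probability $2\cdot81^de^{-\delta^2N/C}\le e^{-cN}$.

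Take $\mathcal G=\mathcal G_{N+1}$. On this set the iteration contracts by a factor $\frac12$. All later iterates therefore stay exponentially close to $W_N$ and converge to a solution. Now move $S$ along a segment of length less than $\delta^3\sqrt N$. The matrices $A$ and $\Psi(WX)/\sqrt N$ move by at most $C\delta^3$. The inequalities defining $\mathcal O$ remain strict, so the solution continues along the whole segment. ∎

**Step 3: the algorithm.** Let $S\in\mathcal O$, and suppose that the earlier stages returned $w_1,\dots,w_{p-1}$. The first step of stage $p$ sends $w$ to $\alpha_p[A_p(w)-\langle\Psi_p'(wX),1\rangle w]$. Deflating $A_p(w_p)$ gives $(1+O(\delta))w_p$. By (10) and (11), for $w\in\mathcal C_p$ the deflated update is
$$\alpha_p\big[(1+O(\delta))\,w_p+O(\sqrt\delta\,|w-w_p|)\big].$$
After normalization and multiplication by $\operatorname{sign}\alpha_p$, it lies within $C\sqrt\delta|w-w_p|$ of $w_p$, hence in $\mathcal C_p$. The update is odd in $w$, and the stated starting points lie in $\mathcal C_p$. This proves (i) for (S3).

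Scenario (S4) is (S3) applied to the centered matrix $S^c$. With probability $1-e^{-cN}$, we have $|S^c-S|<\delta^3\sqrt N$, and so $S^c\in\mathcal O$. This proves (i) for (S4). The Lipschitz bound also gives, with $Y=WX$,
$$|G^c-G|\le C,\qquad|Y^c-Y|\le C\sqrt N.\tag{13}$$
These bounds transfer Theorem 2(ii)–(iii) and Corollary 3 from (S3) to (S4). We therefore use (S3) from now on.

## Appendix C. A Stein Identity at the Fixed Point

We use two inequalities for a smooth function $h$ of a standard Gaussian vector. The first is the Poincaré inequality $\mathbb E|h-\mathbb Eh|^k\le C_k\mathbb E|\nabla h|^k$ for $k\ge2$. The second is [14, Theorem 2.2]: if $\sigma^2=\operatorname{Var}h>0$, then
$$d_{TV}\big(h,\mathcal N(\mathbb Eh,\sigma^2)\big)\le2\sqrt5\,\sigma^{-2}(\mathbb E|\nabla h|^4)^{1/4}(\mathbb E\|\nabla^2h\|^4)^{1/4}.\tag{14}$$

Our functions are defined only on $\mathcal O$. We multiply them by a mollified indicator that equals one on $\mathcal G$, is supported in $\mathcal O$, has the symmetries of $\mathcal G$, and has derivatives bounded by a power of $N$. Lemma 5 provides such a function. This changes the estimates below by exponentially small amounts, which we omit. A quantity is *negligible* if it is bounded on $\mathcal O$ and tends to zero in probability, uniformly in its indices.

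### C.1 Response Operators

Put $\eta=\delta^{1/8}$. Let $f_p(y)=k_p(\Psi_p(y)+h_py)$, with deterministic $|h_p|,|k_p-1|\le\eta$, and let $U=f(Y)$, with rows $u_p$. Since $A(W,S)W^{\mathsf T}$ is lower triangular with diagonal $1+O(\delta)$, every such choice gives
$$Y=\Phi(S,U),\qquad\Phi(S,U):=\mathrm{GS}(UX^{\mathsf T}/N)\,X .$$

Call a $d\times N$ or $d\times d$ matrix function $F(S,U)$ *regular* if $F/\sqrt N$ is built from $S/\sqrt N$, $U/\sqrt N$ and bounded deterministic diagonal $d\times d$ matrices by a bounded number of the following operations:

- sums, products and transposes;
- inverses, square roots and Cholesky factors of uniformly positive definite matrices.

Both $\Phi$ and $\sqrt NG$ are regular, and regular maps commute with sign changes. The operations have bounded first and second derivatives in Frobenius norm. Hence, at $(S,f(Y))$ with $S\in\mathcal O$,
$$|DF[\Delta]|\le C_F|\Delta|,\qquad|D^2F[\Delta,\Delta']|\le C_FN^{-1/2}|\Delta||\Delta'|.\tag{15}$$

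We index matrix entries by $a,b,c$ and view the partial derivatives $F_S,F_U$ as operators on $\mathbb R^{d\times N}$. Let $U'$ be the diagonal operator with entries $U_a'=f_p'(Y_a)$ for $a=(p,t)$.

We have $\Phi_U\Delta=\Omega Y$, with $\Omega$ antisymmetric and $|\Omega|\le C|\Delta X^{\mathsf T}|/N$. Row $p$ of $\Omega W$ is orthogonal to $w_p$. So (10) shows that $\Phi_UU'$ has norm at most $C\eta$ on the space of matrices $\Omega Y$ with antisymmetric $\Omega$. Therefore
$$R=(I-\Phi_UU')^{-1}\Phi_U,\qquad J=(I-\Phi_UU')^{-1}\Phi_S$$
are bounded, and $J$ is the derivative of $Y$ in $S$. Also $R\Delta=\Omega Y$ with $|\Omega|\le C|\Delta X^{\mathsf T}|/N$. The last bound in (10) then gives
$$\sum_bR_{ab}^2\le C\eta^4,\qquad\sum_aR_{ab}^2\le C\eta^4.\tag{16}$$

For regular $F$, define
$$K=F_U(I+U'R),\qquad L=F_S+F_UU'J,\qquad\widetilde K=RF_U,$$
the last only when $F$ is $d\times N$. Thus $L$ is the total derivative of $F$ in $S$. For $F=\Phi$ we have $K=R$ and $L=J$.

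Let a dot denote differentiation in a unit direction of $S$. The diagonal of $\dot U'$ has Euclidean norm at most $C$. By (15) and the formula for the derivative of an inverse,
$$\dot K=K\dot U'R,\qquad\dot L=K\dot U'J,\qquad\dot{\widetilde K}=R\dot U'\widetilde K,\tag{17}$$
each up to an operator of norm at most $C_FN^{-1/2}$. Finally, put $\omega_a=1+U_a'R_{aa}\in[\frac12,2]$.

### C.2 Local Gaussian Structure

**Lemma 6.** *Let $F$ be regular and $d\times N$.*

*(a) There are bounded deterministic numbers $\chi_a^F,\tilde\chi_a^F$ such that $K_{aa}-\chi_a^F\omega_a$ and $\widetilde K_{aa}-\tilde\chi_a^F\omega_a$ are negligible. With $\chi_a=\chi_a^\Phi=O(\eta^2)$, the quantity $\omega_a-(1-\chi_aU_a')^{-1}$ is negligible.*

*(b) There are bounded deterministic numbers $\mu_a^F$ with the following property. Put $\hat F_a=F_a-\chi_a^FU_a-\mu_a^FS_a$, and define $\hat Y_a$ likewise from $\Phi$. Write $S_a=\varphi_p(Z_a)$. Then $(Z_a,\hat Y_a,\hat F_a)$ is within $o(1)$, in quadratic Wasserstein distance, of a centered Gaussian vector whose first coordinate is independent of the others.*

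*(c) For $i\ne j$, the variable $\sqrt NG_{ij}$ is within $o(1)$, in the same distance, of a centered normal variable of bounded variance.*

*Proof.* We first show that off-diagonal responses are small. For $b\ne a$, some row or column sign change reverses $K_{ab}$ and $L_{ab}$, so both have mean zero. By (17),
$$|\nabla K_{ab}|^2\le C_F/N+C\sum_cK_{ac}^2R_{cb}^2,$$
where $C$ does not depend on $F$. By (16), the matrix $(R_{cb}^2)$ has norm at most $C\eta^4$ on $\ell^3$. Apply the Poincaré inequality with $k=6$, sum over the at most $N^2$ indices $b\neq a$, and separate the term $c=a$:
$$\mathbb E\sum_{b\ne a}K_{ab}^6\le\frac{C_F}N+C\,\mathbb E\Big[K_{aa}^6\sum_{b\ne a}R_{ab}^6\Big]+C\eta^{12}\,\mathbb E\sum_{c\ne a}K_{ac}^6 .$$
For $F=\Phi$ we have $K_{aa}^6\le C\eta^{12}$, so both expectations on the right can be absorbed on the left. This gives $\mathbb E\sum_{b\ne a}R_{ab}^6\le C/N$. The bound $C_F/N$ for general $K$ follows.

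The rows and columns of $J$ are bounded in $\ell^2$. So the same calculation gives
$$\mathbb E\sum_{b\ne a}L_{ab}^6\le\frac{C_F}N+C\,\mathbb E\Big[K_{aa}^6\sum_{b\ne a}J_{ab}^6\Big]+C\,\mathbb E\sum_{c\ne a}K_{ac}^6 .$$
Again treat $F=\Phi$ first, by absorption, and then general $F$. We conclude that
$$\max_{b\ne a}\big(|K_{ab}|+|L_{ab}|+|R_{ab}|+|J_{ab}|\big)\ \text{ is negligible.}\tag{18}$$

(a) By (17) and (18), up to negligible terms uniformly in the direction,
$$\dot\omega_a=R_{aa}\dot U_a'\,\omega_a,\qquad\dot K_{aa}=R_{aa}\dot U_a'\,K_{aa},\qquad\dot{\widetilde K}_{aa}=R_{aa}\dot U_a'\,\widetilde K_{aa}.$$
So $K_{aa}/\omega_a$ and $\widetilde K_{aa}/\omega_a$ have negligible gradients, and they concentrate by the Poincaré inequality. Substituting the result for $R_{aa}$ into the definition of $\omega_a$ gives the last claim.

(b) The second derivative of $F_a-\chi_a^FU_a$, in the dotted direction and a unit direction $\Delta$, is
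$$\sum_c\big[K_{ac}-\chi_a^F(\mathbf 1_{c=a}+U_a'R_{ac})\big]\dot U_c'\,(J\Delta)_c+O(N^{-1/2}).$$
The bracket is negligible uniformly in $c$, by (a) and (18). Also $\sum_c|\dot U_c'(J\Delta)_c|\le C$. Hence the Hessian has negligible operator norm.

In particular, the partial derivative in $S_a$ concentrates; let $\mu_a^F$ be its mean. By (18), the largest partial derivative of $\hat F_a$ is then negligible. The chain rule and (A1) show that its Hessian in the Gaussian variables is negligible too.

The variable $\hat F_a$ has bounded gradient and, by sign symmetry, mean zero. Moreover $\mathbb E[Z_a\hat F_a]=\mathbb E\,\partial_{Z_a}\hat F_a=o(1)$. The same holds for $\hat Y_a$. Along any subsequence on which the covariance converges, apply (14) to each linear combination of the three variables; combinations with vanishing variance tend to zero. This gives the Gaussian limit, and bounded fourth moments give the Wasserstein convergence.

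(c) Take $F=\sqrt NG$ and $a=(i,j)$. Column sign changes now give $\mathbb EK_{ab}=\mathbb EL_{ab}=0$ for every $b$. The proof of (18) applies with no index excluded and no diagonal term. By (17), the Hessian of $F_a$ is negligible, and so is its largest partial derivative. Its mean is zero by a row sign change. Apply (14). ∎

### C.3 The Choice of $f$

Let $\Pi_p$ be the orthogonal projection of $\mathbb R^N$ onto the vectors in the row space of $S$ that are orthogonal to $u_1,\dots,u_{p-1}$. Its range is the span of $y_p,\dots,y_d$, and
$$y_p=u_p\Pi_p/\hat\ell_p,\qquad\hat\ell_p=\langle u_p,y_p\rangle.$$
So $\Phi_U$ and $R$ are block lower triangular with respect to the rows. The $p$th diagonal block of $\Phi_U$ is $\Pi_{p+1}/\hat\ell_p$. That of $R$ is the inverse of $\Pi_{p+1}(\hat\ell_p-U')\Pi_{p+1}$ on the range of $\Pi_{p+1}$. Taking traces,
$$\sum_t(\hat\ell_p-U_a')R_{aa}=d-p,\qquad a=(p,t).\tag{19}$$

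The block formula also shows that $k_pR_{aa}$ does not depend on any of the $h_q$ or $k_q$. By (10), (16) and exchangeability in $t$,
$$\mathbb E[U_a'\omega_a]=k_p\big(h_p+O(\eta^2)\big).$$
By continuity we can choose $h_p=O(\eta^2)$, and then $k_p=1+O(\eta^2)$, so that for every $a$
$$\mathbb E[U_a'\omega_a]=0,\qquad\mathbb E[U_aS_a]=1.\tag{20}$$
Fix this choice. Put $\Xi=U-S$, with rows $\xi_p$. Let $\bar v_p=\mathbb E\,\Xi_{pt}^2$ and $\bar V=\mathrm{diag}(\bar v_p)$. We write $\operatorname{Tr}$ for the trace of an operator on $\mathbb R^{d\times N}$.

**Lemma 7.** *For every regular $d\times N$ map $F$,*
$$\mathbb E\sum_a\Xi_aF_a=\mathbb E\operatorname{Tr}(\bar VF_U)+o(N^2).$$
*If only row $p$ of $F$ is nonzero, and $F$ depends on $U$ only through $u_1,\dots,u_p$, the error is $o(N)$, uniformly in $p$.*

Thus $\Xi$ can be integrated by parts as if it were independent Gaussian noise, although it is a function of $S$.

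*Proof.* Let $a=(p,t)$. The relation
$$Y_a-\chi_af_p(Y_a)=\mu_a^\Phi S_a+\hat Y_a\tag{21}$$
expresses $U_a$ as a Lipschitz function of $(S_a,\hat Y_a)$. Its derivative in $\hat Y_a$ is $U_a'/(1-\chi_aU_a')$, which has mean $o(1)$ by Lemma 6(a) and (20). Lemma 6(b) and Gaussian integration by parts give
$$\mathbb E[U_a\hat F_a]=o(1),\qquad\mathbb E[S_a\hat F_a]=o(1).\tag{22}$$
Since $\mathbb E[\Xi_aS_a]=0$ and $\mathbb E[\Xi_aU_a]=\bar v_p$, we obtain $\mathbb E[\Xi_aF_a]=\bar v_p\chi_a^F+o(1)$.

Next, $\mathbb E\omega_a=1+\chi_a\mathbb E[U_a'\omega_a]+o(1)=1+o(1)$. Hence $\chi_a^F=\mathbb EK_{aa}+o(1)$. Finally,
$$\operatorname{Tr}(\bar VK)=\operatorname{Tr}(\bar VF_U)+\sum_bU_b'\,(R\bar VF_U)_{bb}.$$
Apply Lemma 6(a) to $\bar VF$ and use (20). Each term of the last sum has mean $o(1)$, which proves the first claim. In the one-row case, triangularity shows that only indices in row $p$ contribute. ∎

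## Appendix D. Proof of Theorem 2(ii) and (iii)

Put
$$M^{(p)}=S\Pi_pS^{\mathsf T}/N,\qquad Q^{(p)}=\sum_{i\ge p}G_i^{\mathsf T}G_i=\Sigma^{-1}M^{(p)}\Sigma^{-1},\qquad\bar\rho_p=\mathbb EM^{(p)}_{pp},$$
where $G_i$ is row $i$ of $G$. Note that $\bar\rho_p\in[1-C\delta,1]$.

The entries of these matrices, the numbers $\hat\ell_p$ and $\langle y_i,s_j\rangle$, and the time averages in (ii) all have gradients $O(N^{-1/2})$. They therefore concentrate, and it suffices to compute their means. By sign symmetry we also get
$$\mathbb E\langle y_i,s_j\rangle^2\le C/N\qquad(i\ne j).\tag{23}$$

### D.1 One Stage

Write $\nu=\nu_p$, $\rho=\bar\rho_p$, $v=\bar v_p$, $\ell=\mathbb E\hat\ell_p$, and $(s,y,f)=(S_a,Y_a,U_a)$ with $a=(p,t)$. Equalities in this subsection hold up to $o(1)$, uniformly in $p$.

Taking expectations in (19), and using Lemma 6(a) and (20), gives $\chi_a=\nu/\ell$. Next,
$$\hat\ell_p\langle y_p,s_p\rangle=M_{pp}^{(p)}+\langle\xi_p,s_p\Pi_p\rangle .$$
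The last term has mean $o(1)$ by the one-row form of Lemma 7, because $\Pi_p$ does not involve $u_p$. Hence
$$\mathbb E[sy]=\rho/\ell.\tag{24}$$

We also know that $\mathbb Ey^2=1$, $\mathbb E[yf]=\ell$, $\mathbb E[sf]=1$ and $\mathbb Ef^2=1+v$. By (22), $\mathbb E[f\hat Y_a]=\mathbb E[s\hat Y_a]=0$. Multiply (21) by $s$, by $f$, and by itself, and take expectations. This gives, in turn,
$$\mu_a^\Phi=\frac{\rho-\nu}\ell,\qquad\ell^2=\rho+\nu v,\qquad\ell^2\,\mathbb E\hat Y_a^2=\rho(1-\rho)+\nu(1-\nu)v .$$

By Lemma 6(b), equation (21) is therefore (2). By (20), the conditions (3) hold up to $o(1)$. The coefficients of $f_p$ and the number $\bar v_p$ lie in the box of Lemma 1, since $f_p$ is close to $\Psi_p$ and $y_p$ is close to $s_p$. Appendix A now shows that
$$\bar v_p=V_p(\nu_p,\bar\rho_p)+o(1),\tag{25}$$
and that $(S_a,Y_a)$ has asymptotically the law defined by (2)–(3) at $(\nu_p,\bar\rho_p)$.

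### D.2 The Effect of the Earlier Stages

Fix $\varepsilon>0$ and a stage $p$ with $\nu=\nu_p\ge\varepsilon$, and omit the index $p$. In this subsection $S$, $U$, $\Xi$ and regular maps are divided by $\sqrt N$. Lemma 7 then reads
$$N^{-1}\mathbb E\operatorname{tr}(\Xi F^{\mathsf T})=N^{-2}\mathbb E\operatorname{Tr}(\bar VF_U)+o(1).$$

Let $P$ project onto the first $p-1$ coordinates of $\mathbb R^d$, and let $\Pi_S=S^{\mathsf T}\Sigma^{-1}S$. Let $\Lambda$ be the inverse of $PU\Pi_SU^{\mathsf T}P$ on the range of $P$, extended by zero. With $\Gamma=\Lambda US^{\mathsf T}$,
$$\Pi=\Pi_S-\Pi_SU^{\mathsf T}\Lambda U\Pi_S,\qquad M=\Sigma-\Gamma^{\mathsf T}US^{\mathsf T},\qquad PU\Pi=0 .$$
The derivatives in a direction $\Delta$ of $U$ are
$$D\Pi[\Delta]=-\Pi_SU^{\mathsf T}\Lambda\Delta\Pi-\Pi\Delta^{\mathsf T}\Lambda U\Pi_S,\qquad D\Gamma[\Delta]=\Lambda\Delta\Pi S^{\mathsf T}-\Lambda U\Pi_S\Delta^{\mathsf T}\Gamma .$$
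An operator $\Delta\mapsto A_1\Delta A_2$ has trace $\operatorname{tr}A_1\operatorname{tr}A_2$. An operator $\Delta\mapsto A_1\Delta^{\mathsf T}A_2$ with bounded factors has trace $O(N)$ and can be discarded.

Write $A_1\simeq A_2$ if $N^{-1}\mathbb E\operatorname{tr}[T^{\mathsf T}(A_1-A_2)]\to0$ for every regular $d\times d$ matrix $T$ depending only on $S$. This relation is preserved by transposition and by multiplication with such matrices.

*First test.* Take $F=PTS\Pi$. Since $P\Xi\Pi=-PS\Pi$ and $\operatorname{tr}\Pi=N\nu$, Lemma 7 gives
$$PM\simeq\nu\bar V\Gamma.\tag{26}$$

*Second test.* Take $F=\Gamma TS$. The number $N^{-1}\operatorname{tr}(\bar V\Lambda)$ concentrates around its mean $\tau\in[0,C\kappa]$. Since $\Gamma^{\mathsf T}\Xi S^{\mathsf T}=\Sigma-M-\Gamma^{\mathsf T}\Sigma$, Lemma 7 gives $\Sigma-M-\Gamma^{\mathsf T}\Sigma\simeq\tau M$. After transposition,
$$(1+\tau)M\simeq\Sigma-\Sigma\Gamma.\tag{27}$$

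Let $B$ be the inverse of $P(\Sigma+(1+\tau)\nu\bar V)P$ on the range of $P$, extended by zero. Multiplying (27) by $P$ and using (26) gives $\Gamma\simeq B\Sigma$. Therefore
$$(1+\tau)M\simeq\Sigma-\Sigma B\Sigma,\qquad(1+\tau)Q\simeq\Sigma^{-1}-B.\tag{28}$$

The right sides involve only the independent entries of $S$. Put $e_*=1-N^{-1}\mathbb E\operatorname{tr}(B\Sigma)$. Up to $o(1)$ in mean,
$$B_{qq}=\frac1{e_*+(1+\tau)\nu\bar v_q}\quad(q<p),\qquad(\Sigma-\Sigma B\Sigma)_{jj}=e_*\quad(j\ge p),\qquad(\Sigma^{-1})_{jj}=\frac1{1-\kappa}.\tag{29}$$
Indeed, $(\Sigma-\Sigma B\Sigma)_{jj}=s_j(I-S^{\mathsf T}BS)s_j^{\mathsf T}$. The middle matrix lies between $0$ and $I$ and is independent of $s_j$, so the form concentrates around its normalized trace. The Schur complement formula writes $1/B_{qq}-(1+\tau)\nu\bar v_q$ in the same way, with row $q$ deleted. Deleting a row changes the middle matrix by a bounded matrix of rank one. The third identity is the same calculation with all $d$ rows and no diagonal term.

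Put $\rho_*=e_*/(1+\tau)\in[1-C\kappa,1]$. Testing the first relation of (28) with $T=\Sigma^{-1}$ gives
$$(1+\tau)\nu=\kappa-(1-e_*)+o(1),\quad\text{that is,}\quad(1+\tau)(\rho_*-\nu)=1-\kappa+o(1).\tag{30}$$
On the other hand, $\operatorname{tr}(B\Sigma)=\sum_{q<p}(1-(1+\tau)\nu\bar v_qB_{qq})$. So (29) gives
$$1-e_*=\kappa-\nu-\frac\nu N\sum_{q<p}\frac{\bar v_q}{\rho_*+\nu\bar v_q}+o(1).$$
Comparing with (30) and using $\nu\ge\varepsilon$, we find
$$\tau=\frac1N\sum_{q<p}\frac{\bar v_q}{\rho_*+\nu\bar v_q}+o(1).$$
Thus $\rho_*=\tilde\rho_p+o(1)$, where $\tilde\rho_p$ solves the first equation of (4) with $\bar v_q$ in place of $v_q$.

Finally, test (28) with deterministic diagonal matrices of suitable signs. By (29),
$$\sum_{j\ge p}\big|\mathbb EM_{jj}^{(p)}-\tilde\rho_p\big|=o(N),\qquad\sum_j\big|\mathbb EQ_{jj}^{(p)}-\tilde q_{pj}\big|=o(N).\tag{31}$$
Here $\tilde q_{pj}$ is (6) evaluated with $\tilde\rho_p$ and $\bar v_j$; we used $1/(1+\tau)=(\rho_*-\nu)/(1-\kappa)+o(1)$.

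### D.3 Closing the Recursion

For $p\le j\le p+\varepsilon N$, estimate (23) gives
$$0\le\mathbb EM^{(p)}_{jj}-\bar\rho_j=\sum_{p\le i<j}\mathbb E\langle y_i,s_j\rangle^2\le C\varepsilon .$$
By (9), also $|\tilde\rho_j-\tilde\rho_p|\le C\varepsilon$. Split the stages into blocks of length $\varepsilon N$, and apply (31) at the start of each complete block. Letting $N\to\infty$ and then $\varepsilon\to0$, we obtain
$$\frac1d\sum_p|\bar\rho_p-\tilde\rho_p|\to0 .$$

Let $\mathcal E=d^{-1}\sum_p|\bar v_p-v_p|$. By (9), $\max_p|\tilde\rho_p-\rho_p|\le C\kappa\mathcal E$. By (25) and Lemma 1, $\mathcal E\le C\kappa\mathcal E+o(1)$. Since $\kappa_0$ is small, $\mathcal E\to0$. Hence $\tilde\rho_p-\rho_p\to0$ uniformly, and $\bar\rho_p-\rho_p\to0$ on average.

Part (ii) now follows from Appendix D.1, with (5) coming from (24). Part (iii) follows from (31) when $\nu_p\ge\varepsilon$. When $\nu_p<\varepsilon$, both $\sum_jQ^{(p)}_{jj}$ and $\sum_jq_{pj}$ are at most $C\varepsilon N$. Letting $\varepsilon\to0$ finishes the proof. ∎

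## Appendix E. Proof of Corollary 3

Equation (7) is a $C\kappa$-contraction in the supremum norm, and its solution is Lipschitz. Recursion (4) is its Riemann discretization, so (9) gives the uniform convergence. By the implicit function theorem, $\rho$ has a Lipschitz derivative. Hence $\mathcal V$ is Lipschitz on each side of the diagonal.

By Lemma 6(c), it remains to identify $\varsigma_{ij}=N\,\mathbb EG_{ij}^2$, which is bounded for $i\ne j$. Let $p<p'\le p+\varepsilon N$. Let $D$ be a deterministic diagonal matrix with $\|D\|\le1$ and $D_{jj}=0$ for $p\le j\le p'$.

In the scaling of Appendix D.2, with $Q=Q^{(p)}$, we have $\hat\ell_pG_p=u_pS^{\mathsf T}Q$. Thus
$$\hat\ell_p^{\,2}\,G_pDG_p^{\mathsf T}=u_pTu_p^{\mathsf T}=s_pTs_p^{\mathsf T}+\xi_pTs_p^{\mathsf T}+\xi_pTu_p^{\mathsf T},\qquad T=S^{\mathsf T}QDQS .$$
The matrix $T$ does not involve $u_p$. Also $\operatorname{tr}T=\operatorname{tr}(DQ)$, because $Q\Sigma Q=Q$. The one-row form of Lemma 7 gives
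$$\frac{\bar\rho_p+\nu_p\bar v_p}N\sum_jD_{jj}\varsigma_{pj}=\mathbb E(\Sigma QDQ\Sigma)_{pp}+\frac{\bar v_p}N\,\mathbb E\operatorname{tr}(DQ)+o(1).\tag{32}$$

We compare (32) at $p$ and at $p'$. By Theorem 2(i), the first $p-1$ stages commute with the exchange of sources $p$ and $p'$, outside an exponentially unlikely event. This exchange preserves the law of $S$ and the matrix $D$. So the entry $(p,p)$ in (32) may be replaced by $(p',p')$.

Row $p'$ of $\Sigma(Q^{(p)}-Q^{(p')})$ is $\sum_{p\le i<p'}\langle s_{p'},y_i\rangle G_i$. By (23), its mean squared norm is at most $C\varepsilon$. The same exchange and (23) give $|\bar\rho_p-\bar\rho_{p'}|\le C\varepsilon+o(1)$, and (25) then gives the same bound for $\bar v$. The normalized trace in (32) changes by at most $C\varepsilon$. Choosing the signs of $D$ suitably, we obtain
$$\frac1N\sum_{j\notin[p,p']}|\varsigma_{pj}-\varsigma_{p'j}|\le C\sqrt\varepsilon+o(1).$$

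Average this over $p'$. For $p\le d-\varepsilon N$, it follows that $\varsigma_{pj}$ differs from
$$\varepsilon^{-1}\,\mathbb E\big[Q^{(p)}_{jj}-Q^{(p+\lfloor\varepsilon N\rfloor)}_{jj}\big]$$
by at most $C\sqrt\varepsilon+o(1)$, in the norm $N^{-1}\sum_j|\cdot|$ over $j\notin[p,p+\varepsilon N]$. By (31) and Appendix D.3, this expression converges to the difference quotient corresponding to (8). Let $N\to\infty$ and then $\varepsilon\to0$. We get
$$\frac1{d^2}\sum_{i\ne j}\big|\varsigma_{ij}-\mathcal V(i/N,j/N)\big|\to0,$$
which proves the corollary. ∎
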